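# Reinforcement learning with low-rank values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in an episodic Markov decision process (MDP) with $S$ states, $K$ actions and horizon $H$, whose action-value tables have rank at most $r$. The factors are unknown, there is no simulator, and nothing is assumed about incoherence, singular values or gaps. We give an algorithm whose regret over $T$ episodes is $\widetilde O(\mathrm{poly}(r,H)\sqrt{(S+\kappa K)T})$, plus a term polynomial in $S,K,r,H,\log T$. Here $\kappa$ is the state coverability of the MDP. A lower bound shows that the leading term is optimal in $S,K,\kappa$ and $T$.

The guarantee holds if every policy has a low-rank value table. It also holds if only the *optimal* table has low rank, provided the next-state distributions available at each state span at most $r$ dimensions. In particular, in a low-rank MDP a low-rank $Q^\star$ suffices to replace $SK$ by $S+K$ in the leading term, with polynomial dependence on the horizon. The main tool is a theorem on adaptive matrix completion when only a prescribed set of entries may be read.

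## 1 Introduction

Imagine a service that recommends items over the course of a session. Each recommendation earns a reward and changes the state of the user. There are many states and many items, but the long-term value of an item in a state is governed by a few hidden factors.

> *Can a learner profit from these factors if it does not know them, must reach each state by its own actions, and pays for every mistake?*

To make this precise, take an MDP with $S$ states, $K$ actions and horizon $H$. Without structure, the best regret over $T$ episodes has leading term

$$\widetilde\Theta\big(\mathrm{poly}(H)\sqrt{SKT}\big) \tag{1}$$

(Azar et al., 2017). If the $S\times K$ table of action values has rank $r$, it has only about $r(S+K)$ parameters.

> *When can $SK$ in (1) be reduced to $\mathrm{poly}(r)(S+K)$?*

There are three obstacles.

1. Regret of order $\sqrt T$ allows accurate measurements only at nearly optimal pairs. These pairs may form a sparse, irregular pattern.
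2. A learner that controls the state may have to search the whole table for one good entry.
3. If only $Q^\star$ has low rank, the tables the learner can sample do not. Treating the difference as an error amplifies it at every step of the horizon.

We overcome the first obstacle with a completion theorem for arbitrary patterns (Theorem 1). We show that the second costs a factor $\kappa$ on the number of actions and nothing on the number of states (Theorems 2 and 3). For the third, we turn a coarse transition model into features that absorb the difference.

The results are statistical. The algorithm takes exponential time, and we have not optimized the powers of $r$ and $H$.

### 1.1 Related works

Our starting point is Lee et al. (2023), who treat the case $H=1$ with at most $r$ distinct rows. They prove regret $\widetilde O(\sqrt{r^3(S+K)T})$, ask for a similar bound at rank $r$, and observe that the literature on block and low-rank MDPs gives no such saving. Lu and Zhang (2026) improve $r^3$ to $r$ and propose the extension to MDPs. For incoherent, well-conditioned rank-$r$ rewards, Jedra et al. (2024) obtain $\widetilde O(r^{5/4}(S+K)^{3/4}\sqrt T)$.

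Shah et al. (2020) study MDPs with a low-rank $Q^\star$, using a simulator, anchor states and actions, and a small discount factor. Sam et al. (2022) show that errors can grow exponentially in $H$ under this assumption when sampling is confined to prescribed pairs. Under stronger assumptions they obtain sample complexity $\widetilde O(\mathrm{poly}(r,H)(S+K)/\varepsilon^2)$. Stojanovic et al. (2024) assume that every policy has low-rank values. Both works use a simulator and need spectral conditions, and neither bounds regret.

Representation learning in block and low-rank MDPs (Du et al., 2019; Agarwal et al., 2020; Uehara et al., 2022) pays at least $K$ times the logarithm of the size of the feature class. For unrestricted features on $S$ states, this product is at least $SK$. More generally, structure in $Q^\star$ alone can be of little use (Weisz et al.,2021).

We know of no earlier regret bound that is additive in $S$ and $K$ for MDPs with low-rank values.

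Several of our ingredients are borrowed:

- Repeated sampling of single entries, multiple accuracy levels, and grouping contexts by frequency come from Lee et al. (2023).
- Our covering step follows the container idea of Kleitman and Winston (1982), with a sampling argument in the style of Clarkson (1995).
- The backward pass is that of Bagnell et al. (2003).
- Our prices come from the convex program of Eisenberg and Gale (1959).
- Planning in a multiplicatively accurate model follows Qiao et al. (2022) and Zhang et al. (2022).

## 2 Notation and problem definition

Write $[n]=\{1,\dots,n\}$. An episode starts at a state $s_1\sim P_0$. At step $h\in[H]$ the learner chooses $a_h\in[K]$ and receives a $1$-subgaussian reward with mean $R_h(s_h,a_h)\in[0,1]$. If $h<H$, it moves to $s_{h+1}\sim P_h(\cdot|s_h,a_h)$. Given the past, the law of the outcome depends only on $(h,s_h,a_h)$. All these laws are unknown.

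Let $Q_h^\pi,V_h^\pi$ be the value functions of a policy $\pi$, and $Q_h^\star,V_h^\star$ the optimal ones. Let $\mathrm{gap}(\pi)$ be the optimal expected return minus that of $\pi$. If $\pi_t$ is played in episode $t$, the regret is $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\mathrm{gap}(\pi_t)$.

Let $\mu_h^\pi(s)$ be the probability that $s_h=s$ under $\pi$. The *state coverability* is

$$\kappa=\max_h\sum_s\max_\pi\mu_h^\pi(s)\in[1,S].$$

This is the state-only version of the coefficient of Xie et al. (2023). We assume one of the following.

- **(A)** For every $h$ and every deterministic Markov policy $\pi$, the matrix $Q_h^\pi$ has rank at most $r$.
- **(B)** For every $h$, the matrix $Q_h^\star$ has rank at most $r$. For every $h<H$ and $s$, the vectors $P_h(\cdot|s,a)$, $a\in[K]$, span at most $r$ dimensions.

Condition (B) allows $Q_h^\pi$ to have full rank. For example, take two successor states of equal optimal value, arbitrary transition probabilities between them, and a policy that acts well in only one of them.

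The learner knows $S,K,H,T,r$ and which condition holds. It does not know $\kappa$. We may assume $r\le K$. The notation $\widetilde O$ hides powers of $\log(2SKHT)$, and $C_0,C_1$ are sufficiently large absolute integer constants.

## 3 Matrix Completion on an Arbitrary Mask

Let $I$ be a set of rows and $E\subseteq I\times[K]$ a known *mask*. Let $\phi_{ij}\in[-1,1]^r$ be known features. A *model* is a table

$$M_{ij}=\langle u_i,v_j\rangle+\langle\theta_i,\phi_{ij}\rangle,\qquad u_i,v_j,\theta_i\in[-1,1]^r .$$

A fixed unknown table $Y$ is within $\xi$ of some model at every entry of $E$. In one *round*, the learner reads $Y$ on at most one masked entry per row.

Fix $\delta\in(0,1)$ and an integer $L\ge\log_2(4|I|K/\delta)+\log(1+6r/\xi)$. Put $x=C_0rL$.

Let $\mathcal G$ consist of the points of $[-1,1]^r$ whose coordinates are multiples of $\xi/(3r)$, so that $|\mathcal G|\le e^{rL}$. A *grid model* is a model with all parameters in $\mathcal G$. By rounding, $Y$ is within $2\xi$ of a grid model on $E$. From now on, $M$ denotes this grid model.

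Regression alone does not recover $Y$. A rank-one matrix can vanish on the whole mask except for an induced matching, and even dense masks can contain many large induced matchings (Alon et al., 2012). An estimate can therefore be right on almost all entries and still miss the best entry of many rows.

### 3.1 Special case: almost-regular masks

Let $G\subseteq E$ lie on $n$ rows. Suppose that each row has at most $d$ entries, where $d>x^3$, that each nonempty column has between $b$ and $2b$ entries, and that $|G|\ge nd/(2L)$. Fix an error budget $f\in(0,n)$.

We aim to predict half of $G$ with at most $f$ mistakes. After fitting a model $\widehat M$, call an entry *loud* if $|Y_{ij}-\widehat M_{ij}|>2\xi$. Call it *wrong* if $|Y_{ij}-\widehat M_{ij}|>38r^2\xi$.

**Containers.** Take *landmark* columns $j_1,\dots,j_m$ and guesses $\omega_1,\dots,\omega_m\in\mathcal G^2$ for their hidden vectors. For $v\in\mathbb R^{2r}$, write $\psi_{ij}(v)=(v,\phi_{ij})\in\mathbb R^{3r}$. Say that $v$ is *spanned at* $(i,j)\in G$ if

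$$\psi_{ij}(v)=\sum_{l:(i,j_l)\in G}c_l\,\psi_{ij_l}(\omega_l)\quad\text{for some $c$ with }\|c\|_1\le3r .$$

Let $Z_j(\omega)$ be the set of $v\in\mathcal G^2$ that are spanned at all but at most $b/x^2$ entries of column $j$. By Lemma 5, we can fix at most $2r+1$ *representatives* in $Z_j(\omega)$ such that every member is an affine combination of them with coefficients in $[-1,1]$.

The *container* $\mathcal C(\omega)$ consists of the entries $(i,j)\in G$ at which some representative of $Z_j(\omega)$ is not spanned. For every guess,

$$|\mathcal C(\omega)|\le 3r|G|/x^2. \tag{2}$$

For the correct guess, the container and a few rows together hold most of the wrong entries. Wrong entries may be rare, but a guess has a short description, so a few examples suffice to find a good one.

**Algorithm 1: Predict half of an almost-regular mask**

*Step 1. Fitting.* Read each entry of $G$ independently with probability $\min\{1,x^9(n+K)/(nd)\}$. Let $\widehat M$ be a grid model within $2\xi$ of all values read.

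*Step 2. Screening columns.* Read each entry independently with probability $\min\{1,x^6/b\}$. Discard every column in which a loud entry is found.

*Step 3. Covering wrong entries.* Put $m=\lceil x^3n/b\rceil$ and repeat the following $x$ times.

1. Read $\lceil40xm|G|/f\rceil$ independent uniform entries of $G$. A *hit* is a wrong entry not yet discarded. If there are fewer than $(x+1)m$ hits, skip this repetition.
2. Take the columns of the first $m$ hits as landmarks. Discard the rows that meet more than $x^5$ landmarks, counted with multiplicity.
3. In all other rows, read the landmark entries. Discard the rows in which one of them is loud.
4. Choose $\omega$ to maximize how many of the next $xm$ hits lie in a discarded row or in $\mathcal C(\omega)$. Discard $\mathcal C(\omega)$.

*Output* $\widehat M$ on the entries that remain.

### 3.2 Extension to general masks

Given $F>0$, put $f=F/x^3$ and declare all of $E$ open. Let $d$ run downward through the powers of two with $x^3<d<2K$. For each $d$, repeat the following while some row has more than $d/2$ open entries.

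Let $n$ be the number of such rows and $E'$ the set of their open entries. If $n\le f$, close $E'$ with arbitrary values. Otherwise, group the columns of $E'$ by degree into intervals $[b,2b)$, with $b$ a power of two. Let $G$ be the group with the most entries. Run Algorithm 1 on $G$ and close the entries it outputs.

Finally, read all entries that are still open. We abort if the number of rounds exceeds the bound below.

**Theorem 1.** *For every mask and every $F>0$, this procedure uses at most $x^{16}(1+K/F)$ rounds. With probability at least $1-\delta$, its output is within $38r^2\xi$ of $Y$ on every masked entry of all but at most $F$ rows.*

The proof is in Appendix B.

## 4 Regret Minimization with Low-rank Values

In the algorithm and its analysis we divide rewards by $H$, so that values lie in $[0,1]$. The theorems use the original scale. Set

$$L=C_1\lceil\log(2SKHT)\rceil,\qquad \sigma=\frac1{10^5HL^2},\qquad \lambda=\frac{\sigma}{115r^2}.$$

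The algorithm runs in phases $\varepsilon=1,\frac12,\frac14,\dots$. Each phase starts with known costs $c_h(s,a)\in[\varepsilon/H,3]$. Writing $C(\pi)=\mathbb E_\pi\sum_hc_h(s_h,a_h)$, we maintain

$$\mathrm{gap}(\pi)+\varepsilon\le C(\pi)\le3\big(\mathrm{gap}(\pi)+\varepsilon\big)\quad\text{for every policy }\pi. \tag{3}$$

It is enough to check (3) for deterministic Markov policies, because every occupancy measure is a mixture of theirs.

### 4.1 Special case: known transitions

We plan with a kernel $\underline P$ and costs $\bar c$. When transitions are known, these are simply $P$ and $c$. Let $\underline{\mathbb E}$ and $\underline\mu$ refer to $\underline P$, and put

$$\bar C(\pi)=\underline{\mathbb E}_\pi\sum_h\bar c_h,\qquad \rho_h(s)=\max_\pi\underline\mu_h^\pi(s),\qquad \hat\kappa=\max_h\sum_s\rho_h(s).$$

We build a policy $\hat\pi$ backward in time. Suppose it is fixed after step $h$. Let $q(s,a)$ be the expected $\bar c$-cost under $\underline P$, from step $h$ on, of taking $a$ at $s$ and then following $\hat\pi$. We estimate $Q_h^{\hat\pi}$ as follows.

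**Pricing.** Ignore the states with $\rho_h(s)\le\lambda\varepsilon/S$. Split the rest into dyadic groups $I$ on which $\rho_h\in(\rho_I/2,\rho_I]$. For each group, choose weights $\alpha_\pi\ge0$ on deterministic Markov policies to maximize

$$\sum_{s\in I}\log y(s)-\sum_\pi\alpha_\pi\bar C(\pi),\qquad y(s)=\sum_\pi\alpha_\pi\underline\mu_h^\pi(s).$$

A maximizer exists because $\bar C>0$. Its first-order conditions give

$$\sum_{s\in I}\frac{\underline\mu_h^\pi(s)}{y(s)}\le\bar C(\pi)\ \text{ for all }\pi,\qquad\sum_\pi\alpha_\pi\bar C(\pi)=|I|. \tag{4}$$

The *price* of a pair is $p(s,a)=1/y(s)+q(s,a)$.

**Completion at each level.** The *levels* are the powers of two $g\in[\varepsilon/H,2/\sigma]$. For each group and level, apply Theorem 1 with

$$E_g=\{(s,a):s\in I,\ p(s,a)\le g\},\qquad \xi=3\lambda g,\qquad F=\frac{\varepsilon}{g\rho_I},\qquad \delta=2^{-L/2}.$$

The value $Y_{sa}$ is the average of $n_g=\lceil8L/(\lambda g)^2\rceil$ returns from $(h,s,a)$ under $\hat\pi$. It is stored once read. The features are specified in Section 4.2.

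To carry out a round, draw a policy with probability proportional to $\alpha_\pi$ in each episode. If its state at step $h$ has an unfinished query, take the queried action and then follow $\hat\pi$. Continue until all queries are finished.

**Combining levels.** Start from $\widehat Q_h=0$. Taking the levels in decreasing order, move each entry in $E_g$ as close to its level-$g$ estimate as a step of size at most $3\sigma g$ allows. Clip the result to $[0,1]$.

### 4.2 Unknown transitions

Regard $P_0$ as the transition from a dummy pair at step $0$, with $c_0=0$. The number of pairs that have a transition is then

$$N=1+(H-1)SK .$$

Let $\zeta=\lambda$ under (A) and $\zeta=\lambda/(2S)$ under (B). Suppose a pair has been visited $n$ times in Step 1 of Algorithm 2, over all phases so far, with empirical next-state distribution $P^{\rm emp}$. Define

$$\tau=\frac{3L}{\zeta n},\qquad \underline P=\frac{(P^{\rm emp}-\tau)_+}{1+\zeta/4},\qquad w=\min\{1,3S\tau\}.$$

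If $n=0$, take $\tau=\infty$, $\underline P=0$ and $w=1$. Put $w_H=0$ and $\bar c=c+w/\lambda$. Under $\underline P$, the missing mass ends the episode at no further cost.

Under (A), all features are zero. Under (B), choose for each $h<H$ and $s$ a stochastic matrix $\widehat P_h(\cdot|s,\cdot)$ of rank at most $r$ with

$$\underline P\le\widehat P\le(1+\zeta)\underline P+3\tau .$$

By Lemma 5, $\widehat P_h(\cdot|s,a)=\sum_{l\le r}\phi_{sa,l}\widehat P_h(\cdot|s,a_{s,l})$ for some actions $a_{s,l}$ and vectors $\phi_{sa}\in[-1,1]^r$. These vectors are the features. At step $H$ the features are zero.

**Algorithm 2: Learning with low-rank values**

Set $\varepsilon=1$ and $c_h=2/H$ for $h\in[H]$, and let $\hat\pi$ be arbitrary. Repeat the following until $T$ episodes have been played.

*Step 1. Refining the model.* While some deterministic Markov $\pi$ has $\underline{\mathbb E}_\pi\sum_hw_h>\lambda\,\underline{\mathbb E}_\pi\sum_hc_h$, play it once and update the model.

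*Step 2. Stopping.* If $\varepsilon^2T\le r^{20}H^4(S+\hat\kappa K)$, play $\hat\pi$ in all remaining episodes.

*Step 3. Backward estimation.* For $h=H,\dots,1$, compute $\widehat Q_h$ as in Section 4.1 and let $\hat\pi_h$ be greedy for it.

*Step 4. Updating costs.* Put $\widehat\Delta_h(s,a)=\max_{a'}\widehat Q_h(s,a')-\widehat Q_h(s,a)$. Set $c_h\leftarrow2\widehat\Delta_h+\varepsilon/H$, and then $\varepsilon\leftarrow\varepsilon/2$.

If a required object does not exist, the algorithm acts arbitrarily. This happens only on the failure events of Appendix C.

**Theorem 2.** *Algorithm 2 satisfies*

$$\mathrm{Reg}_T=\widetilde O\Big(r^{10}H^3\sqrt{(S+\kappa K)T}\Big)+\begin{cases}\widetilde O(r^4H^3SN)&\text{under (A)},\\[2pt] \widetilde O(r^4H^3S^2N)&\text{under (B)}.\end{cases}$$

The leading term is optimal up to logarithms and powers of $r$ and $H$.

**Theorem 3.** *Let $2\le\kappa\le S$, $K\ge2$, $H=1+\lfloor\log_2\kappa\rfloor$ and $T\ge S+\kappa K$. Every algorithm has regret $\Omega(\sqrt{(S+\kappa K)T})$ on some MDP that has coverability at most $\kappa$ and satisfies both (A) and (B) with $r=2$.*

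Both proofs are in Appendix C.

## 5 From Low-rank Values to Standard Models

**Corollary 4.**

1. *Suppose the MDP is low-rank, meaning that each $P_h$ has rank at most $r$ as an $SK\times S$ matrix. If each $Q_h^\star$ has rank at most $r$, then $\mathrm{Reg}_T=\mathrm{poly}(r,H)\cdot\widetilde O(\sqrt{(S+K)T}+S^3K)$.*
2. *Suppose every backup $R_h+P_hV$ has rank at most $r$. This covers lumpable MDPs and the Tucker models of Sam et al. (2022). Then $\mathrm{Reg}_T=\mathrm{poly}(r,H)\cdot\widetilde O(\sqrt{(S+\kappa K)T}+S^2K)$.*
3. *For a contextual bandit whose reward matrix has rank at most $r$, $\mathrm{Reg}_T=\widetilde O(r^{10}\sqrt{(S+K)T})$ for every $T$.*

*Proof.* In part 1, (B) holds, and the vectors $\mu_h^\pi$ span at most $r$ dimensions. By Lemma 5, each is dominated by the sum of $r$ fixed ones, so $\kappa\le r$. In part 2, (A) holds. In part 3, (A) holds with $H=N=\kappa=1$. The additive term is absorbed if $T\ge S$, and otherwise $\mathrm{Reg}_T\le T\le\sqrt{ST}$. ∎

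## 6 Conclusions and Future Directions

Under either (A) or (B), the leading term of the minimax regret is $\sqrt{(S+\kappa K)T}$, up to logarithms and powers of $r$ and $H$.

Three questions remain. We do not know whether the condition on transitions in (B) can be dropped. For fixed $r$, $\kappa$ and $H\ge2$, our bound improves on (1) only when $T\gg S^3K$ under (A) and $T\gg S^5K$ under (B), so the best additive term is of interest. Finally, Algorithm 1 searches exhaustively for $\widehat M$ and $\omega$, and we do not know whether polynomial time is possible.

## A Auxiliary Lemmas

**Lemma 5** (barycentric spanners; Awerbuch and Kleinberg, 2008). *A finite family of vectors spanning $k$ dimensions has $k$ members such that every member is a linear combination of these with coefficients in $[-1,1]$.*

*Proof.* Take a basis of maximal volume and apply Cramer's rule. ∎

Applying the lemma to the vectors $(v,1)$ gives the affine version used in Section 3.1. Applying it to columns shows that a rank-$r$ matrix with entries in $[0,1]$ has factors in $[-1,1]^r$.

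**Lemma 6.** *If $X$ is a sum of independent Bernoulli variables, then $\Pr(X\ge2\mathbb EX+t)\le e^{-t}$.*

*Proof.* Apply Markov's inequality, using $\mathbb Ee^X\le e^{(e-1)\mathbb EX}$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

**Lemma 7.** *With probability at least $1-e^{-x/4}$, Algorithm 1 uses at most $3x^9(1+K/f)$ rounds and outputs at least $|G|/2$ entries, of which at most $f$ are wrong.*

Assume the lemma. There are at most $L$ column groups, so $|G|\ge|E'|/L\ge nd/(2L)$. Thus $G$ meets the conditions of Section 3.1.

A successful call closes at least a fraction $1/(2L)$ of $E'$, and $E'$ only shrinks while $d$ is fixed. Since $|E|<e^L$, each of the at most $L$ values of $d$ takes at most $2L^2+1$ iterations. There are therefore at most $x^3$ iterations, and each spoils at most $f=F/x^3$ rows.

The failure probability is at most $x^3e^{-x/4}\le\delta$. Including the final reads, the number of rounds is at most

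$$3x^{12}(1+x^3K/F)+x^3\le x^{16}(1+K/F).\qquad∎$$

### B.2 Proof of Lemma 7

We use $b\le n$ and $nd\le2L|G|\le4LbK$ throughout. In particular, $m\le2x^3n/b$.

**Step 1.** The model $M$ is feasible. A fixed grid model with more than $nd/x^8$ loud entries is feasible with probability at most $e^{-x(n+K)}$. There are at most $e^{rL(2n+K)}$ grid models. So, except with probability $e^{-x}$, the model $\widehat M$ has at most $nd/x^8$ loud entries. Condition on such a $\widehat M$.

**Step 2.** A column with at least $b/x^5$ loud entries survives with probability at most $e^{-x}$. The expected number of loud entries read is at most $nd/(bx^2)$. By Lemma 6, except with probability $(K+1)e^{-x}$, both of the following hold:

- every surviving column has fewer than $b/x^5$ loud entries;
- at most $2b\big(2nd/(bx^2)+x\big)\le6nd/x^2$ entries are discarded.

Condition on these events.

**Size of the output.** Every landmark survived Step 2. One repetition of Step 3 therefore discards at most $2bm/x^5+mb/x^5\le6n/x^2$ rows, and one container. By (2), the total number of discarded entries is at most

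$$\frac{6nd}{x^2}+x\Big(\frac{6nd}{x^2}+\frac{3r|G|}{x^2}\Big)\le\frac{|G|}2 .$$

**Progress in one repetition.** Let $B$ be the set of wrong entries not yet discarded, and suppose $|B|>f$. We show that $|B|$ is at least halved with probability at least $0.7$.

The number of hits is binomial with mean at least $20(x+1)m$. By Chebyshev's inequality, the repetition is skipped with probability at most $0.1$. Given that it is not skipped, the hits used are independent and uniform on $B$.

Write $M_{ij}-\widehat M_{ij}=\langle z_i,\psi_{ij}(v_j^\circ)\rangle$, where

$$v_j^\circ=(v_j,\hat v_j),\qquad z_i=(u_i,-\hat u_i,\theta_i-\hat\theta_i).$$

The correct guess is $\omega^\circ=(v^\circ_{j_1},\dots,v^\circ_{j_m})$.

Let $j_0$ be the column of one more independent uniform entry of $B$. Fix a row $i$ and consider the vectors $\psi_{ij_l}(v_{j_l}^\circ)$ with $0\le l\le m$ and $(i,j_l)\in G$. By Lemma 5, all but at most $3r$ of them are combinations of the others with coefficients of $\ell_1$-norm at most $3r$. The columns $j_0,\dots,j_m$ are exchangeable. Hence, with respect to $\omega^\circ$,

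$$\Pr\big((i,j_0)\in G\text{ and }v_{j_0}^\circ\text{ is not spanned at }(i,j_0)\big)\le\frac{3r}{m+1}.$$

Summing over rows and applying Markov's inequality gives

$$\Pr\big(v_{j_0}^\circ\notin Z_{j_0}(\omega^\circ)\big)\le\frac{3rnx^2}{(m+1)b}\le\frac{3r}x\le0.01 .$$

So, with probability at least $0.9$ over the landmarks, at least $90\%$ of the entries $(i,j)\in B$ have $v_j^\circ\in Z_j(\omega^\circ)$.

Each such entry lies in a discarded row or in $\mathcal C(\omega^\circ)$. To see this, suppose it lies in neither. Then every representative of $Z_j(\omega^\circ)$ is spanned at $(i,j)$. Since $\psi_{ij}$ is affine, $\psi_{ij}(v_j^\circ)$ is a combination of the landmark vectors of row $i$ with coefficients of $\ell_1$-norm at most $3r(2r+1)\le9r^2$. No landmark entry of this row is loud, so $|M-\widehat M|\le4\xi$ on those entries. Taking inner products with $z_i$ gives $|M_{ij}-\widehat M_{ij}|\le36r^2\xi$. This contradicts $(i,j)\in B$.

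It remains to compare the chosen guess with $\omega^\circ$. Given the landmarks, the discarded rows are fixed and there are at most $e^{2rLm}$ guesses. By Hoeffding's inequality, the next $xm$ hits estimate the covered fraction of $B$ to within $0.2$ for every guess, except with probability $2e^{2rLm-0.08xm}\le0.1$. The chosen guess then covers at least half of $B$, as claimed.

Each repetition thus multiplies $\mathbb E\big[|B|\,\mathbf 1\{|B|>f\}\big]$ by at most $0.65$. After $x$ repetitions, $\Pr(|B|>f)\le|G|\,0.65^x$.

**Number of rounds.** The expected number of reads in a fixed row is at most

- $x^9(1+K/n)$ in Step 1;
- $x^6d/b\le x^7K/n$ in Step 2;
- $40xmd/f+2L\le x^5(1+K/f)$ in each random sample of Step 3.

Reading the landmarks takes at most $x^5$ rounds per repetition. By Lemma 6 and $n>f$, the total is at most $3x^9(1+K/f)$ rounds, except with probability $n(x+2)e^{-x}$.

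All failure probabilities together are at most $e^{-x/4}$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

We first describe the failure events.

By Bernstein's inequality, for a fixed pair, next state and count $n$, we have $|P^{\rm emp}-P|\le\zeta P/4+\tau$ except with probability $2e^{-L}$. When these bounds hold,

$$\underline P\le P\le(1+\zeta)\underline P+3\tau. \tag{5}$$

In particular $\underline\mu\le\mu$ and $\hat\kappa\le\kappa$. Under (B), the true kernel is a feasible choice of $\widehat P$.

For each call to Theorem 1, imagine that $n_g$ returns are drawn in advance for every pair. This fixes $Y$ independently of the call's own randomness. Returns are $2$-subgaussian, so except with probability $2SKe^{-L}$,

$$|Y-Q_h^{\hat\pi}|\le\lambda g\quad\text{at every pair}. \tag{6}$$

A *failure* is a violation of (5) or (6), or a failure of Theorem 1 on a valid input. Step 2 ensures $\varepsilon\ge1/(2\sqrt T)$. So the number of phases, the number of groups per step, and the number of levels are each at most $L$. By a union bound, a failure has probability at most $1/T$, and episodes after a failure contribute at most $1$ to the normalized regret.

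The next three lemmas concern the run before any failure.

**Lemma 8.** *Suppose (3) holds. If a deterministic Markov policy $\pi$ agrees with $\hat\pi$ after step $h$, then*

$$\mathbb E_\pi\big|\widehat Q_h-Q_h^{\hat\pi}\big|(s_h,a_h)\le\beta\big(\mathrm{gap}(\pi)+\varepsilon\big),\qquad\beta=\frac1{1000H}.$$

**Lemma 9.** *If (3) holds in phase $\varepsilon$, then Step 3 yields $\mathrm{gap}(\hat\pi)\le\varepsilon/100$, and (3) holds in phase $\varepsilon/2$.*

**Lemma 10.** *Step 1 incurs expected regret $O(NSL^2/(\lambda\zeta))$ over all phases together. Step 3 of phase $\varepsilon$ incurs expected regret $\widetilde O(r^{20}H^4(S+\hat\kappa K)/\varepsilon)$, conditionally on the history at its start.*

The initial costs satisfy (3), so by Lemma 9 it holds in every phase.

Put $\Gamma=r^{20}H^4$. Step 3 runs only if $\varepsilon^2T>\Gamma(S+\hat\kappa K)$, so it costs $\widetilde O(\sqrt{\Gamma(S+\kappa K)T})$ per phase. When the algorithm stops, $\mathrm{gap}(\hat\pi)\le\varepsilon$, and the remaining episodes cost at most $\varepsilon T\le\sqrt{\Gamma(S+\kappa K)T}$.

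Add the cost of Step 1, using $1/\lambda=\widetilde O(r^2H)$, and multiply by $H$ to restore the original scale. ∎

### C.2 Comparing the two models

By (5), every function $U$ with values in $[0,B]$ satisfies

$$\underline PU\le PU\le(1+\zeta)\underline PU+Bw. \tag{7}$$

When $w=1$, the upper bound is trivial. The same inequalities hold with $\widehat P$ in place of $P$.

Let $\ell_h\ge0$ be costs with $\sum_h\max\ell_h\le B$. Apply (7) to their cost-to-go under a Markov policy, backward in $h$. Since $(1+\zeta)^H\le2$,

$$\underline{\mathbb E}_\pi\sum_h\ell_h\le\mathbb E_\pi\sum_h\ell_h\le2\,\underline{\mathbb E}_\pi\sum_h(\ell_h+Bw_h). \tag{8}$$

This also holds from any starting pair.

Take $\ell=c$ and $B=3H\le1/\lambda$. Then $C(\pi)\le2\bar C(\pi)$, and in particular $\bar C>0$. Likewise, the true cost of taking $a$ at $(h,s)$ and then following $\hat\pi$ is at most $2q(s,a)$. Once Step 1 has ended, its stopping condition also gives $\bar C(\pi)\le2C(\pi)$.

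### C.3 Proof of Lemma 8

**The inputs to Theorem 1 are valid.** Under (A), this follows from (6) and Lemma 5. The same is true under (B) for $h=H$.

Under (B) with $h<H$, put $W=V_{h+1}^\star-V_{h+1}^{\hat\pi}\in[0,1]^S$, so that $Q_h^{\hat\pi}=Q_h^\star-P_hW$. The table $Q_h^\star-\widehat P_hW$ is a model, with $\theta_{s,l}=-(\widehat P_hW)(s,a_{s,l})$. By (7),

$$|\widehat P_hW-P_hW|\le\zeta P_hW+w_h .$$

Fix $(s,a)\in E_g$. Then $w_h(s,a)\le\lambda q(s,a)\le\lambda g$.

To bound the other term, let $\pi'$ follow $\pi$, except that when $s_h=s$ it takes $a$ and then follows $\hat\pi$. On that event it loses at least $V_h^\star(s)-Q_h^{\hat\pi}(s,a)\ge(P_hW)(s,a)$. So

$$\mu_h^\pi(s)\,(P_hW)(s,a)\le\mathrm{gap}(\pi')\le C(\pi')\le2\bar C(\pi)+2\mu_h^\pi(s)q(s,a).$$

Sum with weights $\alpha_\pi$, and use (4) and $\sum_\pi\alpha_\pi\mu_h^\pi(s)\ge y(s)$. This gives

$$(P_hW)(s,a)\le\frac{2|I|}{y(s)}+2q(s,a)\le2Sg .$$

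Hence $\zeta P_hW\le\lambda g$ on $E_g$. Together with (6), this shows that $Y$ is within $3\lambda g=\xi$ of a model on $E_g$.

**Pointwise error.** By Theorem 1 and (6), the level-$g$ estimate is within $115r^2\lambda g=\sigma g$ of $Q_h^{\hat\pi}$ on $E_g$, apart from at most $\varepsilon/(g\rho_I)$ *exceptional* rows.

Fix a pair whose price is at most the top level, and follow it down the levels. The top level is at least $1/\sigma$, so the error before that level is at most $2\sigma g$. Suppose this bound holds before level $g$.

- If the row is not exceptional at level $g$, the step reaches the level-$g$ estimate. The error becomes at most $\sigma g$, which is the required bound for level $g/2$.
- If the row is exceptional at level $g$, this step and all later ones total at most $6\sigma g$. The final error is at most $8\sigma g$.

The last level for the pair is below $2p(s,a)$, since $p\ge\varepsilon/H$. Writing $\mathrm{err}=|\widehat Q_h-Q_h^{\hat\pi}|$, we obtain

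$$\mathrm{err}(s,a)\le2\sigma p(s,a)+8\sigma\sum_gg\,\mathbf 1\{s\text{ is exceptional at level }g\}.$$

If the price exceeds the top level, this holds because $\mathrm{err}\le1$.

**Averaging.** Since $\pi$ agrees with $\hat\pi$ after step $h$, we have $\underline{\mathbb E}_\pi q(s_h,a_h)\le\bar C(\pi)$. By (4), each group contributes at most $\bar C(\pi)$ to the mean of $1/y(s_h)$. For each group and level, the exceptional rows have $\underline\mu_h^\pi$-mass at most $\varepsilon/g$. The ignored states have mass at most $\lambda\varepsilon$. Therefore

$$\underline{\mathbb E}_\pi\mathrm{err}\le2\sigma(L+1)\bar C(\pi)+8\sigma L^2\varepsilon+\lambda\varepsilon .$$

By (8) with $B=1$, we have $\mathbb E_\pi\mathrm{err}\le2\underline{\mathbb E}_\pi\mathrm{err}+2\lambda\bar C(\pi)$. Since $\bar C\le2C$ and $\varepsilon\le C$, this is at most $30\sigma L^2C(\pi)$. Now apply (3). ∎

### C.4 Proof of Lemma 9

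Fix a deterministic Markov policy $\pi$. Let $\pi^h$ follow $\pi$ before step $h$ and $\hat\pi$ from step $h$ on. Put $\gamma_h=\mathrm{gap}(\pi^h)+\varepsilon$. Then $\pi^1=\hat\pi$, $\pi^{H+1}=\pi$, and

$$\gamma_{h+1}-\gamma_h=\mathbb E_\pi\big[Q_h^{\hat\pi}(s_h,\hat\pi_h(s_h))-Q_h^{\hat\pi}(s_h,a_h)\big].$$

Lemma 8, applied to $\pi^h$ and $\pi^{h+1}$, gives

$$\big|\gamma_{h+1}-\gamma_h-\mathbb E_\pi\widehat\Delta_h\big|\le\beta(\gamma_h+\gamma_{h+1}). \tag{9}$$

Since $\widehat\Delta_h\ge0$, we get $\gamma_h\le\frac{1+\beta}{1-\beta}\gamma_{h+1}$. Hence $\gamma_h\le1.01\gamma_{H+1}$ for all $h$. Taking $\pi$ optimal yields $\mathrm{gap}(\hat\pi)\le\varepsilon/100$.

For general $\pi$, summing (9) gives

$$\Big|\mathrm{gap}(\pi)-\mathbb E_\pi\sum_h\widehat\Delta_h\Big|\le0.02\big(\mathrm{gap}(\pi)+\varepsilon\big).$$

The new cost of $\pi$ thus lies between $1.96\,\mathrm{gap}(\pi)+0.96\varepsilon$ and $2.04\,\mathrm{gap}(\pi)+1.04\varepsilon$. This implies (3) with $\varepsilon/2$ in place of $\varepsilon$. ∎

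### C.5 Proof of Lemma 10

**Step 1.** A policy played in this step satisfies

$$\mathrm{gap}(\pi)\le2\bar C(\pi)\le\frac4\lambda\,\underline{\mathbb E}_\pi\sum_hw_h\le\frac4\lambda\,\mathbb E_\pi\sum_hw_h .$$

Over all visits to one pair, the values of $w$ sum to at most $1+\sum_{n\le T}9SL/(\zeta n)=O(SL^2/\zeta)$. There are $N$ pairs, which proves the first claim.

**Step 3.** Consider one round for group $I$ at level $g$, and put $|\alpha|=\sum_\pi\alpha_\pi$. A queried state has $y(s)\ge1/g$. So each episode reaches it with probability at least $1/(g|\alpha|)$, and in particular $g|\alpha|\ge1$.

In $\lceil2g|\alpha|n_g\rceil$ episodes, the state receives fewer than $n_g$ visits with probability at most $e^{-n_g/4}\le1/(2S)$. Each block of this many episodes therefore finishes the round with probability at least $1/2$. The round lasts at most $6g|\alpha|n_g$ episodes in expectation.

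By (4), the sampled policy has expected cost at most $2|I|/|\alpha|$ per episode. There are at most $|I|n_g$ deviations from it, and each adds expected cost at most $2q(s,a)\le2g$. By (3), the expected regret of the round is at most

$$14g|I|n_g=O\Big(\frac{|I|L}{\lambda^2g}\Big).$$

Theorem 1 uses at most $x^{16}(1+Kg\rho_I/\varepsilon)$ rounds. The regret for this group and level is therefore

$$O\bigg(\frac{x^{16}L}{\lambda^2}\Big(\frac{|I|}g+\frac{K\rho_I|I|}\varepsilon\Big)\bigg).$$

We have $\sum_I|I|\le S$, $\sum_I\rho_I|I|\le2\hat\kappa$ and $\sum_g1/g\le2H/\varepsilon$. Summing over groups, levels and the $H$ steps proves the second claim. ∎

### C.6 Proof of Theorem 3

We use two families of MDPs. In both, mean rewards vanish before step $H$, and the noise is standard Gaussian.

**The term $\sqrt{ST}$.** Let all transitions be uniform. At step $H$, action $1$ has mean $\frac12\pm\Delta$, with an independent uniform sign at each state. All other actions have mean $\frac12$. Conditions (A) and (B) hold with $r=2$, and the coverability is $1$.

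Take $\Delta=\frac14\sqrt{S/T}$. Flipping one sign changes the law of the history by a KL divergence of at most $2\Delta^2T/S=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. In each episode the last action is therefore suboptimal with probability at least $3/8$. The regret, averaged over the signs, is at least $3\Delta T/8$.

**The term $\sqrt{\kappa KT}$.** Let the first $H-1$ steps descend a binary tree, going left or right according to the parity of the action. Unreachable states move to state $1$ and have mean reward zero. The coverability is $2^{H-1}\le\kappa$.

This MDP is a bandit with $k=2^{H-1}K\ge\kappa K/2$ arms. For $T\ge k-1$, every algorithm has regret at least $\sqrt{(k-1)T}/27$ on some Gaussian bandit with means in $[0,1]$, at most two of them nonzero (Lattimore and Szepesvári, 2020, Theorem 15.2 and its proof).

The last reward table then has rank at most $2$. Every earlier value table has at most two distinct columns, and every state has at most two successors. So (A) and (B) hold with $r=2$.

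The larger of the two bounds is $\Omega(\sqrt{(S+\kappa K)T})$. ∎
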